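# A Douglas–Rachford type method with the interior-point rate and logarithmically many factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a deterministic Douglas–Rachford type method that solves a monotone linear complementarity problem of order $n$ to relative residual $\varepsilon$ with $O(\sqrt n\log(n/\varepsilon))$ back-substitutions and only $O(\log(n/\varepsilon))$ matrix factorizations. We assume exact arithmetic and the existence of a solution whose norm has a known bound. Under these assumptions, a variant solves dense linear programs to accuracy $\varepsilon$ deterministically in $O(n^\omega\log(n/\varepsilon))$ operations, for every $\omega>2$ such that matrices can be multiplied in $O(n^\omega)$ operations. For semidefinite problems of order $n$, $O(\log(n/\varepsilon))$ factorizations and $O(n\log(n/\varepsilon))$ Douglas–Rachford iterations suffice.

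## 1 Introduction

Let $F(u)=Mu+q$, where $M\in\mathbb R^{n\times n}$, $n\ge2$, satisfies $x^TMx\ge0$ for all $x$ and need not be symmetric. The monotone linear complementarity problem
$$u\ge0,\qquad F(u)\ge0,\qquad u^TF(u)=0\tag{1.1}$$
contains linear and convex quadratic programming. We assume that (1.1) has a solution $u^*$, and that a number $R>0$ with $\|u^*-F(u^*)\|\le R$ is known. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point $u$ with $\|\min\{u,F(u)\}\|\le\varepsilon R$. We count arithmetic operations, square roots and comparisons on exact real numbers.

The Douglas–Rachford method [15] reduces (1.1) to a sequence of equations
$$u+\Lambda F(u)=c,\tag{1.2}$$
where $\Lambda$ is a positive diagonal matrix. We call $\Lambda$ the *metric*, and the solution of (1.2) for one vector $c$ a *solve*. Each metric costs a factorization of $I+\Lambda M$. After that, a solve is only a back-substitution, and it also yields $F(u)=\Lambda^{-1}(c-u)$.

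Splitting is attractive because one factorization serves for the whole run. Its weakness is the rate. He and Yuan [8] proved that the squared residual is $O(1/k)$ after $k$ iterations. Anchoring improves this to $O(1/k^2)$ [13], which is optimal for a fixed operator in high dimension [19].

Interior-point methods need only $O(\sqrt n)$ linear systems to reduce the error by a constant factor [12, 20], but the matrix changes at every step. Partial updating [10] replaces these factorizations by $O(n)$ rank-one modifications, each costing a back-substitution. For dense linear programs, refinements of this technique give the randomized algorithm of [5] and the deterministic algorithm of [1], whose bounds contain a term $n^{2+1/6}$ besides $n^\omega$. Projection and rescaling methods [4] keep the metric fixed for long periods, but their bound on the number of rescalings is proportional to $n$. The closest work is the recent paper [21]. It solves dense linear programs in randomized time $n^{\omega+o(1)}$, times a logarithm of the accuracy, by long interior-point steps computed with coordinate mirror descent.

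We show that the advantages of splitting and of interior-point methods can be combined. An $\varepsilon$-solution can be found with $O(\sqrt n\log(n/\varepsilon))$ solves in $O(\log(n/\varepsilon))$ metrics, and $O(n^{3/2}\log^2n\,\log(n/\varepsilon))$ further operations (Theorem 3.1). To our knowledge, no earlier method attains the interior-point number of solves with so few matrices. The same analysis gives a deterministic counterpart of the result of [21], valid for all problems (1.1) under the assumptions above (Theorem 3.2).

Our starting point is the contraction inequality and the relaxation factor of [8]. The plan of taking long steps with an entropy-like inner iteration is inspired by [21]. Splitting was applied to logarithmic barrier problems in [14]. The switching rule of Section 3 is a form of quantized-state integration [11], and bounding the number of exceptional coordinates by an energy resembles the width reduction of [3].

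## 2 Preliminaries

Scalar functions and inequalities act componentwise, and $\mathbf 1$ is the vector of ones. Put $f^*=F(u^*)$ and $w^*=u^*-f^*$. Complementarity gives $\|w^*\|=\|(u^*,f^*)\|$ and $\|w^*\|_1=\mathbf 1^T(u^*+f^*)$. The gap $g(u)=u^TF(u)$ is a convex function, and monotonicity gives
$$g(u)\ge u^Tf^*+F(u)^Tu^*\qquad\forall u\in\mathbb R^n.\tag{2.1}$$

For $\mu>0$ let
$$\mathcal C_\mu=\{(p,s):p>0,\ s\ge\mu/p\}.$$
This set is convex, and increasing $p$ or $s$ preserves membership. It is invariant under $(p,s)\mapsto(Dp,D^{-1}s)$ for positive diagonal $D$. Also $t\,\mathcal C_\mu=\mathcal C_{t^2\mu}$ for $t>0$.

Let $J=(I+F)^{-1}$ and $\phi(w)=\frac12\bigl(w+\sqrt{w^2+4}\bigr)$, so that $\phi(w)\phi(-w)=\mathbf 1$ and $\phi(w)-\phi(-w)=w$. Define
$$\hat u(w)=J\bigl(\phi(w)+\phi(-w)\bigr),\qquad e(w)=\phi(w)-\hat u(w).$$
Then $F(\hat u(w))=\phi(-w)+e(w)$. The relaxed Douglas–Rachford scheme of [8], applied to the equation $F(u)-1/u=0$ on $u>0$, reads
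$$w^{j+1}=w^j-\gamma e(w^j).\tag{2.2}$$
The next lemma replaces the contraction inequality of [8]. It compares the iterate with a solution of (1.1), so the smoothed equation need not be solvable.

**Lemma 2.1** *For every $w\in\mathbb R^n$,*
$$(w^*)^Te(w)\le g(\hat u(w))=n+w^Te(w)-\|e(w)\|^2.\tag{2.3}$$

*Proof.* The equality is the expansion of $(\phi(w)-e(w))^T(\phi(-w)+e(w))$. The inequality follows from (2.1), since $\phi(w)$, $\phi(-w)$, $u^*$ and $f^*$ are nonnegative. □

Fix $0<\sigma\le1/3$. We call $v$ a *center* of $F$ if
$$(v+\sigma\mathbf 1,\,F(v)+\sigma\mathbf 1)\in\mathcal C_1,\qquad g(v)\le\tfrac32n.$$
The *centering problem* is to find a center $v$, together with $F(v)$, under the assumption
$$\|w^*\|_1\le2n/\sigma.\tag{2.4}$$

**Lemma 2.2** *Let finitely many points $w^j$ and weights $t_j\ge0$ satisfy*
$$\sum_jt_j=1,\qquad\Bigl\|\sum_jt_je(w^j)\Bigr\|_\infty\le\sigma,\qquad\sum_jt_jg(\hat u(w^j))\le\tfrac32n.$$
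*Then $v=\sum_jt_j\hat u(w^j)$ is a center.*

*Proof.* The pair $(v+\sigma\mathbf 1,F(v)+\sigma\mathbf 1)$ dominates $\sum_jt_j(\phi(w^j),\phi(-w^j))\in\mathcal C_1$. The bound on $g(v)$ follows by convexity. □

We now reduce (1.1) to a few centering problems. Call a triple $(u,\delta,\mu)$ with $\delta,\mu>0$ *acceptable* if
$$(p,s):=(u+\delta\mathbf 1,\,F(u)+\delta\mathbf 1)\in\mathcal C_\mu,\qquad g(u)\le5n\mu,\qquad\delta\|w^*\|_1\le n\mu.$$
Such a triple satisfies
$$(u-u^*)^T(F(u)-f^*)+s^Tu^*+p^Tf^*=g(u)+\delta\|w^*\|_1\le6n\mu,\tag{2.5}$$
and the three terms on the left are nonnegative. The matrix $D=\operatorname{diag}\sqrt{p/s}$ satisfies
$$D^{-1}p=Ds\ge\sqrt\mu\,\mathbf 1.\tag{2.6}$$

**Lemma 2.3** *Let $(u,\delta,\mu)$ be acceptable, $\alpha=3\sigma^2$ and $\nu=3\sigma\sqrt\mu$. The complementarity problem for the monotone map $\tilde F(x)=\nu^{-1}DF(\nu Dx)$ has a solution satisfying (2.4). If $x$ is a center of $\tilde F$, then*
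$$u^+=\frac{\nu Dx+\alpha u}{1+\alpha},\qquad\delta^+=\frac{\alpha\delta}{1+\alpha},\qquad\mu^+=\frac{\nu^2}{(1+\alpha)^2}$$
*is acceptable, and $\mu^+\le\min\{9/16,\,9\sigma^2\}\,\mu$.*

*Proof.* The point $\nu^{-1}D^{-1}u^*$ solves the scaled problem, and the value of $\tilde F$ there is $\nu^{-1}Df^*$. By (2.6) and (2.5),
$$\nu^{-1}\mathbf 1^T(D^{-1}u^*+Df^*)\le\frac{s^Tu^*+p^Tf^*}{\nu\sqrt\mu}\le\frac{2n}\sigma.$$

Put $v=\nu Dx$. Then $g(v)\le\frac32n\nu^2$ and
$$(v+\sigma\nu D\mathbf 1,\ F(v)+\sigma\nu D^{-1}\mathbf 1)\in\mathcal C_{\nu^2}.$$
Since $\sigma\nu=\alpha\sqrt\mu$, (2.6) shows that $(v+\alpha p,F(v)+\alpha s)$ dominates this pair. Division by $1+\alpha$ gives the first requirement.

Using $\nu^2=3\alpha\mu$ and $\alpha\le1/3$, we obtain
$$g(u^+)\le\frac{\frac32n\nu^2+5\alpha n\mu}{1+\alpha}=\frac{19}6(1+\alpha)n\mu^+\le5n\mu^+,\qquad
\delta^+\|w^*\|_1\le\frac{1+\alpha}3n\mu^+\le n\mu^+.$$
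Finally, $\mu^+/\mu=3\alpha/(1+\alpha)^2\le\min\{9/16,9\sigma^2\}$. □

Let
$$r=1+\frac{\log(n/\varepsilon)}{\log(1/\sigma)}.$$

**Lemma 2.4** *An $\varepsilon$-solution of (1.1) can be computed from one solve, $O(r)$ centering problems and $O(rn)$ further operations. Each centering problem has a fixed metric such that an evaluation of its resolvent costs one solve in that metric and $O(n)$ operations.*

*Proof.* Let $\tau=\varepsilon/3$ and $z(u)=(u,F(u))$. Define the affine map $F_\tau$ by
$$F_\tau(u+\tau F(u))=F(u)+\tau u.$$
For a difference $(\Delta u,\Delta f)$ of two points of the graph of $F$,
$$(\Delta u+\tau\Delta f)^T(\Delta f+\tau\Delta u)\ge\tau\|(\Delta u,\Delta f)\|^2.\tag{2.7}$$
Thus $F_\tau$ is strongly monotone, and its complementarity problem has a solution [7, Theorem 2.3.3]. Write this solution as $u^\circ+\tau f^\circ$, where $z^\circ=(u^\circ,f^\circ)=z(u^\circ)$.

Since $u^\circ\ge-\tau f^\circ$ and $f^\circ\ge-\tau u^\circ$, (2.1) gives $g(u^\circ)\ge-\tau R\|z^\circ\|$. Complementarity says that $(1+\tau^2)g(u^\circ)+\tau\|z^\circ\|^2=0$. Hence $\|z^\circ\|\le2R$. The vector $w^\circ=(1-\tau)(u^\circ-f^\circ)$, which plays the role of $w^*$ for $F_\tau$, therefore satisfies
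$$\|w^\circ\|_1\le\rho:=3\sqrt nR.$$

Solve $x+F_\tau(x)=0$. By (2.1) for $F_\tau$, we have $\|x\|^2\le x^Tw^\circ$, so $\|x\|\le\rho$. It follows that $(x,2\rho,2\rho^2)$ is acceptable for $F_\tau$. Apply Lemma 2.3 to $F_\tau$ until $6n\mu\le\tau^3R^2$. This takes $O(r)$ steps.

Write the last point as $u+\tau F(u)$. The vector $u$ is recovered linearly from this point and the value of $F_\tau$ there. By (2.5) and (2.7), $\|z(u)-z^\circ\|\le\tau R$. The map $(u,f)\mapsto\min\{u,f\}$ is nonexpansive and vanishes at $(u^\circ+\tau f^\circ,f^\circ+\tau u^\circ)$. Therefore
$$\|\min\{u,F(u)\}\|\le\tau R+\tau\|z^\circ\|\le\varepsilon R.$$

Finally, the resolvent equation $x+\nu^{-1}DF_\tau(\nu Dx)=c$ is solved by $x=\nu^{-1}D^{-1}(u+\tau F(u))$, where
$$u+\Lambda F(u)=\nu(I+\tau D^2)^{-1}Dc,\qquad\Lambda=(I+\tau D^2)^{-1}(\tau I+D^2).\tag{2.8}$$
This is an equation of the form (1.2). □

## 3 Main results

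It remains to solve the centering problem. Until Theorem 3.1, $F$ denotes the map of such a problem, so (2.4) holds. We first show that $O(n/\sigma^2)$ steps of the plain scheme suffice.

**Lemma 3.1** *Run (2.2) with $w^0=0$ and $\gamma=1$. If $k\ge6n/\sigma^2$, then $\frac1k\sum_{j<k}\hat u(w^j)$ is a center.*

*Proof.* By (2.3), $\frac12\|w^{j+1}\|^2-\frac12\|w^j\|^2\le n-g(\hat u(w^j))$. Thus
$$\tfrac12\|w^k\|^2+\sum_{j<k}g(\hat u(w^j))\le kn.$$
Since $\sum_{j<k}e(w^j)=-w^k$, the sum of the gaps is at least $-(2n/\sigma)\|w^k\|$ by (2.3) and (2.4). Hence $t=\|w^k\|/k$ satisfies $t^2\le\sigma^2/3+2\sigma t/3$, which gives $t\le\sigma$. Lemma 2.2 applies. □

This proof bounds $\|w^*\|$ by $\|w^*\|_1$, which is wasteful unless $w^*$ is concentrated on few coordinates. We therefore collect the coordinates that have moved far in a set $H$ and let them move faster. The set remains small, and its motion can be followed without further solves.

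Let $h_0=0$ and $h_j=1+\frac12+\dots+\frac1j$. Let $K$ be the least positive integer with $K\ge400\sqrt n\,h_K/\sigma$. Given an integer $k\ge1$, put
$$\beta=\frac\sigma{2h_K},\qquad\eta=\frac{\sqrt n}{3K},\qquad N=\Bigl\lceil\frac{K\sqrt n}{\beta k}\Bigr\rceil.$$
With $L=\log(n/\sigma)$, we have $K=O(\sqrt nL/\sigma)$ and $N=O(1+nL^2/(k\sigma^2))$. For $j\in\mathbb Z$ define
$$\xi_j=\beta\operatorname{sgn}(j)\,h_{|j|},\qquad\zeta_j=\eta\,j|j|.$$
Note that $\xi_{\pm K}=\pm\sigma/2$.

**Algorithm.** Start with $a=\theta=v=0\in\mathbb R^n$, $T=0$ and an index set $H=H_0$. Repeat the following two steps until $T=1$, and return $v$.

*Prediction.* For $i\notin H$, set $w_i=ka_i$ and keep it fixed. For $i\in H$, let $l_i$ be the integer of largest modulus such that $\xi_{l_i}$ lies between $0$ and $\theta_i$, endpoints included, and set $w_i=\zeta_{l_i}$. Starting from $\tilde\theta=\theta$ at $t=0$, follow
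$$d\tilde\theta_i/dt=-e_i(w),\qquad i\in H.$$
When $\tilde\theta_i$ reaches $\xi_{l_i\pm1}$, replace $l_i$ by $l_i\pm1$ and reset $w_i=\zeta_{l_i}$. This is called a *switch*. Simultaneous switches are made one at a time. Stop as soon as one of the following holds:

(a) $t=\min\{1/k,\,1-T\}$;

(b) $|H|+N$ switches have been made;

(c) $\|l\|\ge K$.

Let $\Delta$ be the final time and $E=\int_0^\Delta e(w)\,dt$.

*Correction.* Let $\gamma$ be the largest number in $(0,1]$ with $|a_i-\gamma E_i|\le\sigma/2$ for all $i\notin H$. Set
$$a_i\leftarrow a_i-\gamma E_i\ \ (i\notin H),\qquad\theta_i\leftarrow\theta_i-\gamma E_i\ \ (i\in H),$$
$$v\leftarrow v+\gamma\int_0^\Delta\hat u(w)\,dt,\qquad T\leftarrow T+\gamma\Delta.$$
Add to $H$ every index with $|a_i|=\sigma/2$.

The vector $w$ is constant between switches, so all integrals are finite sums. If $H$ is empty and $\Delta=1/k$, an iteration is exactly (2.2). Once $i$ enters $H$, the value $a_i=\pm\sigma/2$ never changes again.

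During a prediction, motion occurs only while $\|l\|<K$, and $\tilde\theta_i$ stays in $[\xi_{l_i-1},\xi_{l_i+1}]$. Hence $|\tilde\theta_i|\le\sigma/2$. The new $\theta$ is a convex combination of the old $\theta$ and $\tilde\theta$. Writing $\sum$ for summation over the completed iterations, we always have
$$\Bigl\|\sum\gamma E\Bigr\|_\infty=\|a+\theta\|_\infty\le\sigma.\tag{3.1}$$

Let $\psi$ be the function with $\psi(0)=0$ whose derivative interpolates linearly the values $\psi'(\xi_j)=\zeta_j$. It is even, convex and nonnegative. Our Lyapunov function is
$$\Psi(a,\theta)=\frac k2\|a\|^2+\sum_{i=1}^n\psi(\theta_i).$$

**Lemma 3.2** *After every iteration,*
$$\sum\gamma\int_0^\Delta g(\hat u(w))\,dt\le\tfrac32n,\qquad
\Psi(a,\theta)+\frac12\sum\gamma\int_0^\Delta\|e(w)\|^2dt\le4n.\tag{3.2}$$

*Proof.* Consider one prediction and write $e=e(w)$. For $i\notin H$, the Cauchy–Schwarz inequality and $k\Delta\le1$ give
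$$\frac k2(a_i-E_i)^2-\frac k2a_i^2=-w_iE_i+\frac k2E_i^2\le\int_0^\Delta\Bigl(-w_ie_i+\frac12e_i^2\Bigr)dt.\tag{3.3}$$

For $i\in H$ we have $|\psi'(\tilde\theta_i)-w_i|\le\eta(2|l_i|+1)$. While $\|l\|<K$, the vector of these differences has norm at most $\eta(2K+\sqrt n)\le\sqrt n$. Therefore
$$\frac d{dt}\sum_{i\in H}\psi(\tilde\theta_i)\le\sum_{i\in H}\Bigl(-w_ie_i+\frac12e_i^2\Bigr)+\frac n2.\tag{3.4}$$

Inequalities (3.3) and (3.4) bound the change of $\Psi$ in a correction with $\gamma=1$. By convexity, the actual change is at most $\gamma$ times this bound. By the equality in (2.3), it is thus at most
$$\gamma\int_0^\Delta\Bigl(\frac32n-g(\hat u(w))-\frac12\|e\|^2\Bigr)dt.$$
Summing and using $T\le1$, we get
$$\Psi+\sum\gamma\int_0^\Delta g(\hat u(w))\,dt+\frac12\sum\gamma\int_0^\Delta\|e\|^2dt\le\frac32n.$$
This proves the first assertion. By (2.3), (2.4) and (3.1), the middle term is at least $(w^*)^T\sum\gamma E\ge-2n$. This proves the second. □

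**Lemma 3.3** *At most $32n/(k\sigma^2)$ indices are added to $H$. The algorithm stops after at most $7k+1+|H\setminus H_0|$ iterations, where $H$ is the final set, and it returns a center.*

*Proof.* Each added index contributes $k\sigma^2/8$ to $\Psi$ at all later iterations. The first assertion follows from (3.2).

Every iteration with $\gamma<1$ adds an index. We count the iterations with $\gamma=1$ according to the stopping rule. At most $k+1$ of them stop by (a).

Suppose that a prediction stops by (b). At least $N$ of its switches follow an earlier switch of the same coordinate in that prediction. Between two consecutive switches, $\tilde\theta_i$ travels from $\xi_{l_i}$ to $\xi_{l_i\pm1}$, a distance of at least $\beta/(|l_i|+1)$. Hence
$$N\beta\le\int_0^\Delta\sum_{i\in H}(|l_i|+1)|e_i|\,dt\le2K\int_0^\Delta\|e\|\,dt,$$
so $\int_0^\Delta\|e\|\,dt\ge\sqrt n/(2k)$. On the other hand, (3.2), $T\le1$ and the Cauchy–Schwarz inequality give $\sum\gamma\int_0^\Delta\|e\|\,dt\le\sqrt{8n}$. Thus at most $6k$ iterations with $\gamma=1$ stop by (b).

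No iteration with $\gamma=1$ stops by (c). Indeed, for $j\ge0$,
$$\psi(\xi_j)=\sum_{i=1}^j\frac\beta i\cdot\eta\,\frac{i^2+(i-1)^2}2\ge\frac{\beta\eta}4j^2.$$
After such an iteration we would have $\theta_i\in[\xi_{l_i-1},\xi_{l_i+1}]$ for the final levels $l_i$, with $\|l\|\ge K$. Consequently
$$\Psi\ge\frac{\beta\eta}4\sum_i\max\{|l_i|-1,0\}^2\ge\frac{\beta\eta}4(K-\sqrt n)^2\ge\frac{\beta\eta K^2}{16}=\frac{\sigma\sqrt nK}{96h_K}>4n,$$
contrary to (3.2).

The algorithm therefore stops within the stated number of iterations, with $\sum\gamma\Delta=1$. By (3.1), (3.2) and Lemma 2.2, the output is a center. □

We can now state the main result.

**Theorem 3.1** *Let $F$ be affine and monotone, and let (1.1) have a solution with $\|u^*-F(u^*)\|\le R$, where $R$ is known. A deterministic method that accesses $F$ only through solves finds an $\varepsilon$-solution with*
$$O(\log(n/\varepsilon))\ \text{metrics},\qquad O(\sqrt n\log(n/\varepsilon))\ \text{solves},$$
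*and $O(n^{3/2}\log^2n\,\log(n/\varepsilon))$ further operations.*

*More generally, for each $0<\sigma\le1/3$, it suffices to use $O(r)$ metrics, $O(r\sqrt n/\sigma)$ solves and $O(rn^{3/2}\sigma^{-3}\log^2(n/\sigma))$ further operations, where $r=1+\log(n/\varepsilon)/\log(1/\sigma)$.*

*Proof.* Solve each centering problem of Lemma 2.4 by the algorithm with $H_0=\emptyset$ and $k=\lceil\sqrt n/\sigma\rceil$. By Lemma 3.3, $|H|\le32k$ and there are $O(k)$ iterations. Also $N=O(kL^2)$.

Write the resolvent as $J(c)=Qc+J(0)$, and compute $J(0)$ once. When an index enters $H$, compute and store the corresponding column of $Q$. This costs one solve.

At the start of a prediction, one solve gives $e(w)$. A switch changes one component of $w$, so the components of $e(w)$ in $H$ are updated from a stored column in $O(|H|)$ operations. Finding the next switch, advancing $\tilde\theta$ and accumulating $\int\phi(\pm w_i)\,dt$ for $i\in H$ also cost $O(|H|)$. At the end, one more solve gives
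$$\int_0^\Delta\hat u(w)\,dt=Q\int_0^\Delta\bigl(\phi(w)+\phi(-w)\bigr)dt+\Delta J(0).$$
From this we obtain $E$ and $\int_0^\Delta F(\hat u(w))\,dt$ in $O(n)$ operations. The initial levels are found by binary search in a table of $\xi_0,\dots,\xi_K$.

An iteration thus costs two solves and $O(n+k^2L^2)$ operations. A centering problem costs $O(k)$ solves and $O(k^3L^2)$ operations. Lemma 2.4 gives the general assertion, and $\sigma=1/3$ gives the first one. □

In particular, for fixed $c,d>0$, the choice $\sigma=n^{-d}/3$ reaches accuracy $\varepsilon=n^{-c}$ with a bounded number of metrics and $O(n^{1/2+d})$ solves.

For dense matrices it is better to place all indices in $H$ from the start.

**Theorem 3.2** *Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Under the assumptions of Theorem 3.1, with $M$ and $q$ given, an $\varepsilon$-solution can be computed deterministically in $O(n^\omega\log(n/\varepsilon))$ operations.*

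*Proof.* Take $\sigma=1/3$, $k=1$ and $H_0=\{1,\dots,n\}$. For each centering problem, invert the matrix $I+\Lambda M$ of (2.8) in $O(n^\omega)$ operations [2]. This gives all of $Q$ in $O(n^2)$ more. By Lemma 3.3 there are at most eight iterations. Each has $O(n\log^2n)$ switches of cost $O(n)$, and $n^2\log^2n=O(n^\omega)$. Apply Lemma 2.4. □

## 4 Applications to linear and semidefinite programming

Theorem 3.1 can use any linear solver, and its matrices have the off-diagonal sparsity pattern of $M$. Suppose, for example, that the undirected graph of this pattern is planar. The matrix $\Lambda^{-1}+M$ has positive definite symmetric part, so elimination needs no pivoting. Nested dissection [16] factors it in $O(n^{3/2})$ operations, after which a solve costs $O(n\log n)$. Hence an $\varepsilon$-solution costs $O(n^{3/2}\log^2n\,\log(n/\varepsilon))$ operations. Comparable bounds for linear programs were obtained in [6] with randomized data structures.

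For linear programs, a bound on a primal solution is enough.

**Corollary 4.1** *Let $A\in\mathbb R^{m\times n}$ with $m\le n$. Suppose that $\min\{c^Tx:Ax=b,\ x\ge0\}$ has a solution with $\|x^*\|\le R$, where $R$ is known. For $\omega$ as in Theorem 3.2, a point $x\ge0$ with*
$$c^Tx\le c^Tx^*+\varepsilon R\|c\|,\qquad\|Ax-b\|\le\varepsilon R\|A\|_F$$
*can be computed deterministically in $O(n^\omega\log(n/\varepsilon))$ operations.*

*Proof.* By scaling, assume that $R=1$ and that $\|c\|$ and $\|A\|_F$ are $0$ or $1$. If one of them vanishes, the corresponding assertion is trivial. Put
$$\Phi(x)=c^Tx+\frac\varepsilon2\|x\|^2+\frac5{2\varepsilon^3}\|Ax-b\|^2,\qquad F=\nabla\Phi.$$
The matrix $M$ is formed in $O(n^\omega)$ operations and satisfies $\varepsilon I\preceq M\preceq6\varepsilon^{-3}I$. The solution $u^*$ of (1.1) minimizes $\Phi$ on the orthant, so $\Phi(u^*)\le c^Tx^*+\varepsilon/2$. This gives $\|u^*\|\le3/\varepsilon$ and $\|F(u^*)\|\le24\varepsilon^{-4}$.

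The error bound for strongly monotone problems [7, Theorem 2.3.3] states that
$$\|u-u^*\|\le\frac{1+\|M\|}\varepsilon\,\|\min\{u,F(u)\}\|.$$
Thus Theorem 3.2, with an accuracy polynomial in $\varepsilon$, yields $\|u-u^*\|\le\varepsilon^5/60$. The point $x=\max\{u,0\}$ is no farther from $u^*$. Hence
$$c^Tx\le\Phi(x)\le\Phi(u^*)+\varepsilon/2\le c^Tx^*+\varepsilon\le2.$$
Since $c^Tx+\frac\varepsilon2\|x\|^2\ge-1/(2\varepsilon)$, the last term of $\Phi(x)$ is at most $5/(2\varepsilon)$. Therefore $\|Ax-b\|\le\varepsilon$. □

Finally, we consider the space $\mathbb S^n$ of symmetric matrices with the trace inner product. Let $G\subset\mathbb S^n\times\mathbb S^n$ be an affine subspace of dimension $n(n+1)/2$ with $\langle\Delta u,\Delta f\rangle\ge0$ for all differences of its points. A metric is now a self-adjoint positive definite operator $\Lambda$ on $\mathbb S^n$. A solve returns the pair $(u,f)\in G$ with $u+\Lambda f=c$. Let $\Pi$ be the projection onto the positive semidefinite cone.

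**Theorem 4.1** *Suppose that $G$ contains a pair $u^*,f^*\succeq0$ with $\langle u^*,f^*\rangle=0$ and $\|u^*-f^*\|_F\le R$, where $R$ is known. A pair $(u,f)\in G$ with*
$$\|u-\Pi(u-f)\|_F\le\varepsilon R$$
*can be found deterministically with $O(\log(n/\varepsilon))$ metrics and $O(n\log(n/\varepsilon))$ solves. Each solve is accompanied by $O(1)$ exact eigenvalue decompositions and products of $n\times n$ matrices.*

*Proof.* We use Section 2 and Lemma 3.1 with $\sigma=1/3$. Read $\mathbf 1$ as the identity matrix and $\ge$ as the semidefinite order. Read $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ as the nuclear, Frobenius and spectral norms, and let scalar functions act on eigenvalues. Then $\langle\phi(w),\phi(-w)\rangle=n$. The proofs carry over once four points are checked.

First, $(p,s)\in\mathcal C_\mu$ is equivalent to
$$\begin{pmatrix}p&\sqrt\mu I\\ \sqrt\mu I&s\end{pmatrix}\succeq0.$$
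Thus $\mathcal C_\mu$ is convex, and increasing $p$ or $s$ preserves membership.

Second, we use the scaling of Nesterov and Todd [18]. Take $W\succ0$ with $WsW=p$, and put $Dx=W^{1/2}xW^{1/2}$. The operators $D$ and $D^{-1}$ are self-adjoint and order preserving, and $(p,s)\mapsto(Dp,D^{-1}s)$ maps $\mathcal C_\mu$ onto itself. The matrix $V=D^{-1}p=Ds$ therefore satisfies $V\succeq\mu V^{-1}$, which is (2.6). The operators in (2.8) act entrywise in an eigenbasis of $W$.

Third, $\min\{u,f\}$ is replaced by
$$u-\Pi(u-f)=\tfrac12\bigl(u+f-|u-f|\bigr).$$
This map vanishes on complementary positive semidefinite pairs. It is nonexpansive because $|\cdot|=2\Pi-I$ is.

Fourth, $G$ need not be the graph of a single-valued map. However, $(u,f)\mapsto u+\tau f$ is injective on $G$ by monotonicity, and hence bijective onto $\mathbb S^n$. So $F_\tau$, the only map on which we iterate, is single-valued and strongly monotone.

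Lemma 2.4 now gives $O(\log(n/\varepsilon))$ centering problems. By Lemma 3.1, each is solved by $54n$ steps of (2.2). □

For the semidefinite program $\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}$ with $m$ independent constraints, take
$$G=\{(X,\,C-\mathcal A^*y):\mathcal AX=b,\ y\in\mathbb R^m\}.$$
The hypothesis asks for a primal-dual optimal pair with zero gap and a known norm bound. Neither strict feasibility nor strict complementarity is needed. A metric costs one factorization of $\mathcal A\Lambda\mathcal A^*$.

With classical matrix arithmetic, and $O(n^3)$ operations charged for an eigenvalue decomposition, the total cost is
$$O\bigl((mn^3+m^2n^2+n^4)\log(n/\varepsilon)\bigr).$$
For $m\ge n$, this is the cost of $O(\log(n/\varepsilon))$ standard dense interior-point iterations. We do not claim to improve the semidefinite bounds based on fast matrix multiplication, such as [9].
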